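# An Exact Consensus Threshold for Long Horizons in a Rolling Horizon Jamming Game with State-Based Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rolling horizon game of Nugraha, Cetinkaya, Hayakawa, Ishii and Zhu, in which an attacker jams edges of a consensus network with symmetric weights and a defender recovers them, both under energy constraints. The known conditions leave the outcome open when the number of unrecoverable attacks that the attacker can sustain per step lies between the edge connectivity and the number of edges. We close this gap for long horizons and utilities that depend only on the agents' states. For fixed network and energy parameters and every sufficiently long horizon, consensus is prevented from every non-consensus initial state if this number reaches the edge connectivity, and is always reached otherwise. This holds for every game period, every tie-breaking rule and every positive recharge rate of the defender. The reason is that the final disagreement approaches the value of the infinite-horizon game as the horizon grows. We also show that no single horizon works for all recharge rates of the attacker: on a fixed network of four agents, giving the attacker more energy can turn clustering into consensus.

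*Key words:* Multiagent systems, Jamming attacks, Game theory, Rolling horizon, Consensus, Cluster forming

## 1 Introduction

Consensus protocols allow agents to agree on a common value by exchanging data with their neighbors. Over wireless links, a jammer can interrupt this exchange. A basic question for the operator of the network is how much energy the jammer needs in order to keep the agents apart forever.

Protocols that tolerate jamming of limited duration have been designed in, e.g., [2,11]. Adversaries that choose links optimally to slow down averaging are studied in [5,7]. Games in which a defender restores attacked links are considered in [8].

In the game of [9], both players store energy, plan $h$ steps ahead, and plan again every $T$ steps. Normal attacks are cheap but recoverable, whereas strong attacks cannot be recovered. Let $r$ be the attacker's recharge rate divided by the cost of one strong attack, and let $\lambda$ be the edge connectivity. For state-based utilities, [9] gives $r\ge\lambda$ as a necessary condition for preventing consensus. Its general sufficient condition is $r\ge|\mathcal E|$, that is, enough energy to jam every edge at all times. A numerical example in [9, Section 5.3] shows both outcomes between these bounds. In particular, an attacker who could keep a cut jammed forever may fail to do so in equilibrium. The model is extended to unequal horizons in [10].

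The performance of rolling horizon strategies is usually established under ergodicity [3], or under controllability and turnpike conditions [6]. These results do not apply directly here. Lost disagreement can never be regained, so small planning errors may accumulate until none is left. Moreover, the stored energies are unbounded, and a defender may spend its energy on unimportant edges while a cut is held by normal attacks.

In this paper, we determine the outcome for long horizons. Our contribution has three parts.

1. For state-based utilities and any defender with a positive recharge rate, the final disagreement differs from the value of the infinite-horizon game by at most $(\log h)^{O(1)}/h$ times the initial disagreement (Theorem 12).
2. In the same setting, once $h$ exceeds a bound independent of the initial state, $r\ge\lambda$ is necessary and sufficient for preventing consensus from any non-consensus state (Theorem 14).
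3. Against a defender that can recover all edges at all times and breaks ties as in [9], a horizon of order $1/(\lfloor r\rfloor+1-r)$ suffices, for a fixed network and initial energy. This remains true with a small network effect in the utilities, and the order cannot be improved (Theorem 16 and Proposition 17).

The necessity of $r\ge\lambda$ and an upper bound on the number of clusters are already stated in [9]. We need quantitative forms of them and derive these independently.

The main idea is that an averaging process has very few steps in which a large difference is averaged, as shown by Chazelle [4]. A weak defender can afford to intervene at all such steps, so it is almost as effective as an unlimited one. This lets us bound the energy that the attacker stores in equilibrium, and then the time it can spend on cuts that it cannot sustain.

Section 2 describes the game. Section 3 identifies groups that the attacker keeps apart permanently, and Section 4 studies how the value depends on the players' energy. Consensus and clustering are analyzed in Section 5 and the required horizon in Section 6. Section 7 concludes the paper.

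We write $|\cdot|$ for cardinality or absolute value, $\|\cdot\|$ for the Euclidean norm, $\triangle$ for symmetric difference, and $u_+=\max\{u,0\}$.

## 2 Attack/Recovery Model and Rolling Horizon Game Structure

### 2.1 Attack-Recovery Sequence and Energy Constraints

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ agents, $m$ edges and edge connectivity $\lambda$. The edge weights satisfy $a_{ij}=a_{ji}>0$ and $\bar a:=\max_i\sum_j a_{ij}<1$. Let $d_{ij}$ be the difference of the $i$th and $j$th unit vectors. For $A\subseteq\mathcal E$, put
$$L_A=\sum_{ij\in A}a_{ij}d_{ij}d_{ij}^{\mathrm T},\qquad W_A=I-L_A .$$

At time $k$, the attacker chooses disjoint sets $\bar F_k$ and $F_k$ of strongly and normally attacked edges. The defender observes them and recovers a set $D_k\subseteq F_k$. The *active* edges are $A_k=(\mathcal E\setminus(\bar F_k\cup F_k))\cup D_k$, and
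$$x[k+1]=W_{A_k}x[k],\qquad x[0]=x_0 .$$
For all $k$, the players must satisfy
$$\sum_{j\le k}\big(\bar\beta^{\mathrm A}|\bar F_j|+\beta^{\mathrm A}|F_j|\big)\le\kappa^{\mathrm A}+\rho^{\mathrm A}k,\qquad \sum_{j\le k}\beta^{\mathrm D}|D_j|\le\kappa^{\mathrm D}+\rho^{\mathrm D}k .$$
All parameters are positive, with $\bar\beta^{\mathrm A}>\beta^{\mathrm A}$, $\kappa^{\mathrm A}\ge\rho^{\mathrm A}$ and $\kappa^{\mathrm D}\ge\rho^{\mathrm D}$. We normalize them as
$$r=\frac{\rho^{\mathrm A}}{\bar\beta^{\mathrm A}},\quad \kappa=\frac{\kappa^{\mathrm A}}{\bar\beta^{\mathrm A}},\quad \beta=\frac{\beta^{\mathrm A}}{\bar\beta^{\mathrm A}},\quad q=\frac{\rho^{\mathrm D}}{\beta^{\mathrm D}},\quad \delta=\lfloor r\rfloor+1-r\in(0,1].$$
The available energies start from $e_0=\kappa$ and $f_0=\kappa^{\mathrm D}/\beta^{\mathrm D}$ and follow
$$e_{k+1}=e_k-|\bar F_k|-\beta|F_k|+r,\qquad f_{k+1}=f_k-|D_k|+q .$$
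No player may spend more than is available, so $e_k\ge r$ and $f_k\ge q$.

### 2.2 Utility Functions and Equilibrium Plays

The disagreement is $z(x)=\sum_{i<j}(x_i-x_j)^2$. The mean state is conserved, so we take it to be zero, and then $z(x)=n\|x\|^2$. *Consensus* means $z(x[k])\to0$. A *cluster* is a maximal set of agents with the same limiting state.

Let $1\le T\le h$. A game of $h$ steps starts at each multiple of $T$, and its first $T$ steps are applied. The attacker maximizes, and the defender minimizes, the sum over these $h$ steps of
$$a\,z(x[k+1])-b\,c(A_k),\qquad a>0,\ b\ge0 .$$
Here $c(A)\in[-n^2,0]$ is the sum of the squared component sizes of $(\mathcal V,A)$, minus $n^2$. It represents the network effect. **Until Section 6, we assume $b=0$**, as in the clustering analysis of [9].

After division by $an$, the value with $t$ steps remaining at $s=(x,e,f)$ satisfies
$$V_0=0,\qquad V_t(s)=\max_{(\bar F,F)}\min_D\big\{\|x^+\|^2+V_{t-1}(s^+)\big\},\tag{1}$$
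where $s^+=(x^+,e^+,f^+)$ is the next state. An *equilibrium play* is a play whose moves at each time $k$ attain the maximum and the minimum in (1) for
$$t=t_k:=h-(k\bmod T).$$
This covers all subgame perfect equilibria, with any tie-breaking.

In Sections 2–5, constants depend only on the weighted graph, $r$ and $q$. We write $\tilde O(1)$ for a quantity bounded by $C(\log h)^C$ with such a constant $C$. We also assume that $h$ exceeds a suitable constant.

### 2.3 Properties of the Consensus Protocol

Each $W_A$ is symmetric and stochastic. It therefore does not increase $\|x\|$, and it keeps the states in each component of $(\mathcal V,A)$ within their previous range. Put $\Delta_A(x)=\max_{ij\in A}|x_i-x_j|$, with $\Delta_\emptyset=0$, and $\gamma=2(1-\bar a)\min_{ij\in\mathcal E} a_{ij}\in(0,1)$.

**Lemma 1.** *We have $\|x\|^2-\|W_Ax\|^2\ge\gamma\Delta_A(x)^2$ and $\|(W_A-W_{A'})x\|\le\sqrt n\,\Delta_{A\triangle A'}(x)$.*

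**Proof.** The eigenvalues of $L_A$ lie in $[0,2\bar a]$. Hence $x^{\mathrm T}(2L_A-L_A^2)x\ge2(1-\bar a)x^{\mathrm T}L_Ax$, which gives the first inequality. Each entry of $(W_A-W_{A'})x$ has modulus at most $\bar a\Delta_{A\triangle A'}(x)$, which gives the second. $\square$

Set $\varepsilon=h^{-6}$. A step from $x$ with active set $A$ is *quiet* if $\Delta_A(x)\le\varepsilon$. By Lemma 1, a quiet step moves the state by at most $\sqrt n\,\varepsilon$.

**Lemma 2** (Chazelle [4, Theorem 1.2 and Section 4.1]). *There is a positive integer $N=O((\log h)^{n-1})$ such that every trajectory starting in the unit ball, under any sequence of active sets, has at most $N$ steps that are not quiet.*

The cited theorem applies because the matrices $W_A$ are symmetric and stochastic, with positive diagonals and with nonzero entries bounded away from zero.

## 3 Groups That the Attacker Keeps Apart

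For a partition $P$ of $\mathcal V$, let $\partial P$ be the set of edges joining different blocks. Let $\Pi_P$ be the orthogonal projection that replaces each state by the mean of its block. A step that leaves $\partial P$ inactive conserves $\Pi_Px$. We call $P$ *affordable* if $|\partial P|\le r$, in which case the attacker can strongly attack $\partial P$ forever.

An attack is *$P$-safe* if no admissible reply makes an edge of $\partial P$ active. This means that either $\partial P\subseteq\bar F$, or $\partial P\subseteq\bar F\cup F$ and $f<1$.

For affordable $P$, the *$P$-game* is the game (1) with only $P$-safe attacks allowed, played on states $(y,e,f)$ with $\Pi_Py=0$. The original game is the case $P=\{\mathcal V\}$. We denote the value by $V^P_t$, omit $P$ when it is clear, and put $v_t=V_t/t$.

**Lemma 3.** *In every $P$-game:*

1. *$V_t$ is homogeneous of degree two in $y$, and $0\le v_t\le\|y\|^2$.*
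2. *$V_t$ is $2t$-Lipschitz in $y$ on the unit ball.*
3. *$V_t$ is nondecreasing in $t$, and $v_t$ is nonincreasing in $t$.*

**Proof.** The game tree does not depend on $y$. Along each fixed play, the stage payoffs are homogeneous, $2$-Lipschitz on the unit ball, nonnegative and nonincreasing in time. The stated properties thus hold for their sums and averages, and they are preserved by maxima and minima. $\square$

The next lemma associates with each state a partition whose boundary is costly to release.

**Lemma 4.** *There is $\theta\in(0,1)$, depending only on the weighted graph, with the following property. If $\Pi_Py=0$ and $y\ne0$, then $P$ has a refinement $Q$ with $\Pi_Qy\neq0$ such that any trajectory from $y$ that keeps $\partial P$ inactive satisfies*
$$\|y_j\|^2\le\|\Pi_Qy\|^2-\theta\|y\|^2\tag{2}$$
*at all times after an edge of $\partial Q$ has been active.*

**Proof.** Put $\Lambda=2n+(2n^3/\gamma)^{1/2}$ and $\theta=\Lambda^{-2m-2}$. There are $m$ edges, so for some $\tau=\Lambda^{-p}\|y\|$ with $1\le p\le m+1$, no edge has $|y_i-y_j|\in(\tau,\Lambda\tau]$.

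Let $Q$ consist of the components formed by the edges outside $\partial P$ with difference at most $\tau$. Each block of $Q$ has range at most $n\tau$. Hence $\|y-\Pi_Qy\|^2\le n^3\tau^2<\|y\|^2$, and $\Pi_Qy\ne0$.

Until an edge of $\partial Q$ is active, every state stays in the range of its block. The edges of $\partial Q\setminus\partial P$ therefore keep differences at least $(\Lambda-2n)\tau$. By Lemma 1, the first step activating one of them decreases the squared norm by at least
$$2n^3\tau^2\ge\|y-\Pi_Qy\|^2+\theta\|y\|^2 .$$
This proves (2). $\square$

We fix one such $Q$ for each $(P,y)$ and call it the *split* of $y$. Note that $Q\ne P$.

**Lemma 5.** *Suppose that an equilibrium play of the $P$-game reaches a state $y$ whose split $Q$ is affordable. After subtracting $\Pi_Qy$ from the agent states, the rest of the play is an equilibrium play of the $Q$-game.*

**Proof.** Consider any state $\Pi_Qy+w$ reached from $y$ without activating $\partial Q$. By strongly attacking $\partial Q$, the attacker secures $\|\Pi_Qy\|^2$ at every remaining step. An attack that is not $Q$-safe has a reply after which, by (2), every payoff is strictly smaller. Such an attack is never optimal. Induction on $t$ gives
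$$V^P_t(\Pi_Qy+w,e,f)=t\|\Pi_Qy\|^2+V^Q_t(w,e,f),$$
with the same optimal moves on both sides. $\square$

Given an equilibrium play, we start from $\{\mathcal V\}$ and apply Lemma 5 as often as possible at each time. This defines affordable partitions $P_k$ and *residuals* $y_k=x[k]-\Pi_{P_k}x[k]$ with the following properties:

- The partition $P_k$ changes at most $n-1$ times, and $\|y_k\|$ is nonincreasing.
- From time $k$ on, the play is an equilibrium play of the $P_k$-game.
- Either $y_k=0$, or the split of $y_k$ is not affordable.

Our aim is to show that $y_k$ decays quickly.

## 4 Effect of the Players' Energy on the Value

Throughout this section, we fix an affordable partition $P$.

### 4.1 Defender's Energy

Put $B=\lceil(mN+1)(1+1/q)\rceil=\tilde O(1)$, and number the steps of a game from $0$. The *restricted game* is the $P$-game with normal attacks forbidden from step $B$ on. Let $\tilde V_t$ be its value. Let $U_t(y,e)$ be the value when normal attacks are forbidden at all steps. The defender has no choices in that case, and $U_t$ is nondecreasing in $e$.

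The next lemma shows that the weakness of the defender is worth only $\tilde O(1)$ units of energy to the attacker, up to a small error.

**Lemma 6.** *For $t\le h$,*
$$U_t(y,e)\le V_t(y,e,f)\le\tilde V_t(y,e,f)+\frac{\|y\|^2}{h}\le U_t(y,e+mB)+\frac{\|y\|^2}{h}.$$

**Proof.** The first inequality is immediate. For the last, an optimal play of the restricted game can be reproduced by strongly attacking exactly its inactive edges. This costs at most $m$ more in each of the first $B$ steps.

For the middle inequality, let $\|y\|=1$. The defender simulates a play of the restricted game from the same state. When the real attack at step $j$ is $(\bar F,F)$, it proceeds as follows.

- If $j<B$, it enters $(\bar F,F)$ in the simulation and takes an optimal reply $D'$ there.
- If $j\ge B$, it enters $(\bar F,\emptyset)$ and sets $D'=F$.
- In the real play, it recovers only those edges of $D'$ whose difference in the simulated state exceeds $\varepsilon$.

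We check admissibility by induction on $j$. Real recoveries occur only at simulated steps that are not quiet. By Lemma 2, at most $mN$ edges are recovered in total.

For $j<B$, the real defender has at least as much energy as the simulated one. Its reply is therefore feasible, and a $P$-safe real attack is also $P$-safe in the simulation.

For $j\ge B$, the real defender has received at least $qB\ge mN+1$ units. Its available energy is at least $1$, so $P$-safety forces $\partial P\subseteq\bar F$. The simulated attack is thus $P$-safe, and the real reply is feasible. Finally, the simulated attacker never spends more than the real one.

The two active sets differ only in edges of simulated difference at most $\varepsilon$. By Lemma 1, the distance between the two states grows by at most $\sqrt n\,\varepsilon$ per step. The total payoffs therefore differ by at most $2h^2\sqrt n\,\varepsilon\le1/h$, and the simulated payoff is at most $\tilde V_t$. $\square$

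### 4.2 Attacker's Energy

Call a step *cheap* if $|\bar F|\le r$, and *expensive* otherwise. An expensive step lowers the attacker's energy by at least $\delta$. A cheap step without normal attacks does not lower it.

**Lemma 7.** *If $t\le h$ and $e'\ge e\ge m(N+1)$, then*
$$U_t(y,e')-U_t(y,e)\le2\Big(\frac{e'-e}{\delta}+1\Big)\|y\|^2 .$$

**Proof.** It suffices to prove $U_t(y,e+\delta)\le U_t(y,e)+2$ for $\|y\|=1$. Take an optimal attack sequence for energy $e+\delta$. If it is started with energy $e$, any step preceded by at most $N$ expensive steps has at least $m$ units available and is feasible. So we are done if the sequence has at most $N$ expensive steps.

Otherwise, one of its first $N+1$ expensive steps is quiet. Delete this step and append a strong attack on $\partial P$. The earlier steps are feasible with energy $e$, as just observed. The later steps are feasible because the deletion saves at least $\delta$.

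We lose one payoff, which is at most $1$. Every later state changes by at most $\sqrt n\,\varepsilon$. The total loss is at most $1+2h\sqrt n\,\varepsilon\le2$. $\square$

### 4.3 Approximation by a Short Game

Let $\Phi(y)$ be the maximum of $\|\Pi_Qy\|^2$ over the affordable refinements $Q$ of $P$, including $P$ itself. Let $\Gamma_J(y,e,f)$ be the value of $J$ steps of the restricted game when the payoff is $\max_{0\le j\le J}\Phi(y_j)$. Put
$$J(e)=B+\Big\lceil\frac{e+rB+(r+1)(N+1)}{\delta}\Big\rceil .$$

**Lemma 8.**

1. *The attacker can ensure $\|y_j\|^2\ge\Gamma_J$ for all $j\ge0$. In particular, $v_t\ge\Gamma_J$ for all $t$.*
2. *If $J\ge J(e)$ and $t\le h$, then $v_t\le\Gamma_J+(J+1)\|y\|^2/t$.*
3. *If the split of $y$ is not affordable, then $\Gamma_J\le(1-\theta)\|y\|^2$.*
4. *$\Gamma_J$ is $2$-Lipschitz in $y$ on the unit ball. The pairs $(e,f)$ can be divided into $O(J^5)$ cells, independent of $y$, on each of which $\Gamma_J(y,\cdot,\cdot)$ is constant.*

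**Proof.** *Part 1.* The attacker plays optimally for $\Gamma_J$ until $\Phi(y_j)\ge\Gamma_J$. It then strongly attacks the boundary of a maximizing partition forever.

*Part 2.* Let $\|y\|=1$. We may assume $t>J$, since $v_t\le1$. Let the defender play optimally for $\Gamma_J$ in the restricted game. If $p$ of the steps $B,\dots,J-1$ are cheap, the energy constraint gives
$$0\le e+rB+rp-\delta(J-B-p),$$
so $p\ge N+1$. Hence one of these cheap steps, say step $j$, is quiet.

The components of its active graph form an affordable refinement $Q$ of $P$, and $\|y_j-\Pi_Qy_j\|^2\le n^3\varepsilon^2$. All payoffs from that step on are therefore at most $\Gamma_J+n^3\varepsilon^2$. Thus $\tilde V_t\le J+t\Gamma_J+hn^3\varepsilon^2$, and Lemma 6 gives the claim.

*Part 3.* Let $Q$ be the split of $y$, let $y_j$ be reachable from $y$, and let $Q'$ be an affordable refinement of $P$. Append a step that removes exactly $\partial Q'$. Since $|\partial Q|>r\ge|\partial Q'|$, this step activates an edge of $\partial Q$. By (2),
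$$\|\Pi_{Q'}y_j\|^2\le\|y_{j+1}\|^2\le(1-\theta)\|y\|^2 .$$

*Part 4.* The Lipschitz bound holds along each play. The game tree, including $P$-safety, is determined by which of the inequalities
$$e+jr\ge u+\beta u',\qquad f+jq\ge u$$
hold, for integers $0\le j<J$ and $0\le u,u'\le mJ+1$. These give $O(J^3)$ thresholds for $e$ and $O(J^2)$ thresholds for $f$. $\square$

Since $B>N$, parts 2 and 3 give a constant $C_1\ge1$ such that, whenever the split of $y$ is not affordable,
$$v_t(y,e,f)\le(1-\theta/2)\|y\|^2\qquad\text{for } C_1(e+B)\le t\le h.\tag{3}$$

## 5 Consensus and Clustering Analysis

### 5.1 Stored Energy and Decay of the Residual

Fix an equilibrium play and write $s_k=(y_k,e_k,f_k)$. While $P_k$ is constant, the values of the $P_k$-game satisfy
$$V_{t_k}(s_k)=\|y_{k+1}\|^2+V_{t_k-1}(s_{k+1})\le\|y_{k+1}\|^2+V_{t_{k+1}}(s_{k+1}),\tag{4}$$
because $t_{k+1}\ge t_k-1$.

Call a time interval *regular* if $P_k$ is constant and $y_k\ne0$ on it, and each of its steps satisfies
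$$t_k-1\ge C_1(e_{k+1}+B).\tag{5}$$
By (3), each such step satisfies
$$v_{t_k-1}(s_{k+1})\le(1-\theta/2)\|y_{k+1}\|^2 .\tag{6}$$

We first show that the attacker does not keep a large reserve, although normal attacks might allow it to save. Put $\sigma=\theta\delta/8$ and
$$K=\Big\lceil\frac{(r+1)N+(2N+2)(mB+2)}{\sigma}\Big\rceil,\quad E_0=m(K+N+1),\quad E_1=E_0+(n+1)rK .$$
The quantities $K$, $E_0$ and $E_1$ are all $\tilde O(1)$.

**Lemma 9.** *If $[k,k+K]$ is regular and $e_k\ge E_0$, then $e_{k+K}\le e_k-\sigma K$.*

**Proof.** Scale so that $\|y_k\|=1$. The energy falls by at most $m$ per step, so it stays at least $m(N+1)$ on the interval. Also, (5) gives $t_k\ge K+1$.

The attacker could strongly attack all edges for $K+1$ steps, so $V_{t_k}(s_k)\ge K+1$. By (4), $V_{t_{k+K}}(s_{k+K})\ge1$. Hence $\|y_j\|^2\ge1/h$ throughout the interval.

Remove the steps that are not quiet, leaving at most $N+1$ runs. Cut each run at the first game start in its interior, if there is one. We obtain at most $2N+2$ pieces. Each piece either begins at a game start or has no game start in its interior.

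Consider a piece $[k',k'']$ of length $\ell\ge1$. Put $t=t_{k'}$, $y=y_{k''}$ and $\mu=\|y\|^2$. Divide the piece further at all game starts. Each resulting segment $[i,j]$ has $t_i=t$. With $t'=t-(j-i)=t_{j-1}-1$, the equality in (4) gives
$$V_t(s_i)\ge(j-i)\|y_j\|^2+V_{t'}(s_j).$$
On the other hand, Lemma 3 and (6) give
$$V_t(s_j)\le t\,v_{t'}(s_j)\le V_{t'}(s_j)+(j-i)(1-\theta/2)\|y_j\|^2 .$$
Combining these inequalities and summing over the segments, we get
$$V_t(s_{k''})\le V_t(s_{k'})-\theta\ell\mu/2 .$$

The piece is quiet. Replacing $y_{k'}$ by $y$ thus changes $V_t(s_{k'})$ by at most $2h^2\sqrt n\,\varepsilon\le\mu/h$. Lemma 6 now gives
$$U_t(y,e_{k''})\le U_t(y,e_{k'}+mB)+2\mu/h-\theta\ell\mu/2 .$$
Since $h>4/\theta$, monotonicity of $U_t$ forces $e_{k''}<e_{k'}+mB$. Lemma 7 then yields $\theta\ell/2\le2(e_{k'}+mB-e_{k''})/\delta+3$, and hence
$$e_{k''}\le e_{k'}+mB+2-2\sigma\ell .$$

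Each removed step adds at most $r$ to the energy. Summing over all pieces,
$$e_{k+K}-e_k\le rN+(2N+2)(mB+2)-2\sigma(K-N)\le-\sigma K .\qquad\square$$

Next, we show that an attacker with little stored energy cannot delay the decay of the residual.

**Lemma 10.** *There is $K'=\tilde O(1)$ such that, if $[k,k+K']$ is regular with $e_j\le E_1$ and $t_j\ge h/2$ throughout, then $\|y_{k+K'}\|\le\|y_k\|/h$.*

**Proof.** Put $J=J(E_1)$. Let $R$ be the number of cells in Lemma 8 multiplied by $\lceil(8J+10)/\theta\rceil+1$, and take $K'=(N+1)R$.

Scale so that $\|y_k\|=1$, and suppose that $\|y_{k+K'}\|>1/h$. Write $u_j=v_{t_j}(s_j)$ and $v'=v_{t_j-1}(s_{j+1})$. We have $v'\ge u_{j+1}$ by Lemma 3. Hence (4) and (6) give
$$u_j=v'+\frac{\|y_{j+1}\|^2-v'}{t_j}\ge u_{j+1}+\frac{\theta\|y_{j+1}\|^2}{2h}.\tag{7}$$

Let $i<j$ be times in one run of quiet steps whose energy pairs lie in the same cell. Put $\mu=\|y_j\|^2\ge h^{-2}$. Then $2\|y_i-y_j\|\le2h\sqrt n\,\varepsilon\le\mu/h$, and in particular $\|y_i\|^2\le2\mu$. Parts 1, 2 and 4 of Lemma 8 give
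$$u_i-u_j\le\Gamma_J(s_i)-\Gamma_J(s_j)+\frac{(J+1)\|y_i\|^2}{t_i}\le\frac{(4J+5)\mu}{h}.$$
Comparison with (7) shows that $j-i\le(8J+10)/\theta$.

Each run thus contains at most $R$ times. The steps that are not quiet divide the $K'+1$ times of the interval into at most $N+1$ runs. This gives $K'+1\le(N+1)R$, a contradiction. $\square$

**Proposition 11.** *There is a constant $C_2$ such that, if $h\ge C_2(1+\kappa)$, then $y_k\to0$. Moreover, $\|y_{k_1}\|\le\|x_0\|/h$ at a time $k_1=O(\kappa)+\tilde O(1)$ with $k_1\le h/4$.*

**Proof.** A zero residual stays zero, so we need only consider times at which $y_k\ne0$. Put
$$t_*=\lceil C_1(E_1+B)\rceil+1,\qquad \bar e=\max\{\kappa,\ E_1+r(t_*+K)\},$$
$$k_0=\lceil(\bar e+nrK)/\sigma\rceil+nK,\qquad k_1=k_0+nK' .$$
Choose $C_2$ so large that each of $k_1$, $t_*+K$ and $C_1(\bar e+(n+1)rK+B)+1$ is at most $h/4$.

Begin at a game start at which the attacker's energy is at most $\bar e$, and divide time into windows of length $K$. The energy rises by at most $rK$ in any window. The partition changes in at most $n-1$ windows. In every other window that starts with energy at least $E_0$ and satisfies (5), the energy falls by at least $\sigma K$, by Lemma 9. Induction over the windows gives two facts.

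- While $t_k\ge h/2$, the energy stays at most $\bar e+(n+1)rK$, which keeps (5) valid. Hence, within $k_0$ steps, some window starts with energy below $E_0$.
- From then on, and as long as $t_k\ge t_*$, windows start with energy at most $E_0+nrK$. The energy stays at most $E_1$, which again keeps (5) valid.

If $T\le h/2$, then $t_k>h/2$ at all times. Hence $e_k\le E_1$ for all $k\ge k_0$.

If $T>h/2$, we apply the two facts to one game at a time. The second fact covers the game from its step $k_0$ until fewer than $t_*+K$ applied steps remain. In particular, it covers steps $k_0$ to $k_1$. The next game starts with energy at most $E_1+r(t_*+K)\le\bar e$, so the argument repeats.

In both cases there are infinitely many disjoint intervals of length $nK'$ on which $e_k\le E_1$ and $t_k\ge h/2$, the first being $[k_0,k_1]$. Each contains a subinterval of length $K'$ with constant partition. Lemma 10 applies to these subintervals and proves both claims. $\square$

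### 5.2 Final Disagreement and Clusters

We compare the rolling horizon outcome with the *infinite-horizon game*. This game has the same moves, initial data and energy constraints, and its payoff is $\lim_k z(x[k])$.

**Theorem 12.** *Suppose that $b=0$. The infinite-horizon game has a value $z^*$. There are constants $C_2$ and $C$, depending only on the weighted graph, $r$ and $q$, such that the following holds for all $h\ge C_2(1+\kappa)$, all $T\le h$, all $x_0$ and all equilibrium plays.*

1. *The states converge to a limit $x_\infty$, and*
$$|z(x_\infty)-z^*|\le C\,\frac{\kappa+(\log h)^C}{h}\,z(x_0).$$
2. *The partition into clusters is affordable.*

*Conversely, every affordable partition is the partition into clusters for some $x_0$.*

**Proof.** Eventually $P_k$ equals a fixed affordable partition $P$, and $\Pi_Px[k]$ is constant. Since $y_k\to0$, the states converge. Only edges of $\partial P$ can join different clusters, which proves part 2.

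For part 1, let all values refer to the original game, and put $s=(x_0,\kappa,f_0)$ and $J=J(\kappa)$. By Lemma 8, the attacker can ensure $\lim\|x[k]\|^2\ge\Gamma_J(s)$. By playing optimally for $h$ steps, the defender can ensure $\lim\|x[k]\|^2\le v_h(s)$. These two bounds differ by at most $(J+1)\|x_0\|^2/h$, which tends to zero as $h\to\infty$. Thus $z^*$ exists, and
$$0\le v_h(s)-z^*/n\le(J+1)\|x_0\|^2/h.\tag{8}$$

Put $u_k=v_{t_k}(x[k],e_k,f_k)$. Summing (4) for the original game gives
$$h\|x[k_1]\|^2\ge t_{k_1}u_{k_1}\ge hv_h(s)-k_1\|x_0\|^2 .$$
Since $\partial P_{k_1}$ is never active again,
$$\|x_\infty\|^2\ge\|x[k_1]\|^2-\|y_{k_1}\|^2\ge v_h(s)-(k_1+1)\|x_0\|^2/h.\tag{9}$$

For $k<k_1$ we have $t_k\ge2$. The identity in (7), applied to the original game, and Lemma 3 give $u_{k+1}\le u_k$. By strongly attacking $\partial P_{k_1}$, the attacker secures $u_{k_1}\ge\|x[k_1]\|^2-\|y_{k_1}\|^2$. Therefore
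$$\|x_\infty\|^2\le\|x[k_1]\|^2\le v_h(s)+\|x_0\|^2/h^2.\tag{10}$$
Both $J$ and $k_1$ are $O(\kappa)+\tilde O(1)$, so (8)–(10) prove part 1.

For the converse, let $x_0$ take distinct constant values on the blocks of an affordable partition. The attacker can keep $\|x\|$ constant, so no equilibrium step decreases it. By Lemma 1, no state ever moves. $\square$

In particular, the upper bound on the number of clusters in [9, Section 6] is attained.

### 5.3 Necessary and Sufficient Condition for Consensus

It remains to decide when $z^*>0$. Jamming a minimum cut is not enough, because its two sides may have equal means. The next lemma shows that the attacker can first make them differ. Its proof adapts the construction of extremal norms for irreducible families of matrices [1].

**Lemma 13.** *There is $c_0\in(0,1]$, depending only on the weighted graph, such that if $r\ge\lambda$, the attacker can ensure $\|x[k]\|^2\ge c_0\|x_0\|^2$ for all $k$ using only strong attacks.*

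**Proof.** Let $Q$ be a bipartition with $|\partial Q|=\lambda$. Let $\mathcal M$ consist of all finite products of $W_{\mathcal E}$ and the matrices $W_{\mathcal E\setminus\{ij\}}$, including the identity.

Take $x\ne0$ with zero mean. The span of $\mathcal Mx$ is invariant under each matrix $W_{\mathcal E\setminus\{ij\}}-W_{\mathcal E}=a_{ij}d_{ij}d_{ij}^{\mathrm T}$. Some edge has $d_{ij}^{\mathrm T}x\ne0$, so the span contains $d_{ij}$. The vectors of adjacent edges are not orthogonal. By connectivity, the span contains every $d_{ij}$, and hence all zero-mean vectors.

It follows that $\sup_{M\in\mathcal M}\|\Pi_QMx\|$ is a norm on the zero-mean subspace. By equivalence of norms, there is $c_0>0$ such that every $x_0$ admits $M\in\mathcal M$ with $\|\Pi_QMx_0\|^2\ge c_0\|x_0\|^2$. The attacker realizes $M$ with at most one strong attack per step and then strongly attacks $\partial Q$ forever. $\square$

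**Theorem 14.** *Suppose that $b=0$. There is $C_3$, depending only on the weighted graph, $r$ and $q$, such that the following holds for all $h\ge C_3(1+\kappa)$, all $T\le h$, all $x_0$ with $z(x_0)>0$ and all equilibrium plays:*
$$\text{consensus is prevented}\iff\rho^{\mathrm A}/\bar\beta^{\mathrm A}\ge\lambda .$$
*When it is prevented, $z(x_\infty)\ge c_0z(x_0)/2$.*

**Proof.** Take $C_3\ge C_2$. If $r<\lambda$, only the trivial partition is affordable, and Theorem 12 gives consensus. If $r\ge\lambda$, Lemma 13 gives $z^*\ge c_0z(x_0)$. For $C_3$ large enough, the error in Theorem 12 is at most $c_0z(x_0)/2$. $\square$

## 6 Horizon Length Needed to Prevent Consensus

We now examine how the required horizon depends on $r$, and we allow $b\ge0$. As in the example of [9, Section 5.3], we consider a defender with ample energy. Specifically, we call the defender *well supplied* if $q\ge m$ and it chooses a best reply with as many edges as possible. This is the tie-breaking rule of [9] for such a defender.

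After division by $an$, the stage payoff is $\|x^+\|^2$ plus a term in $[0,\bar b]$, where $\bar b=bn/a$. In this section, $V_t$, $U_t$ and equilibrium plays refer to the original game with this payoff.

**Lemma 15.** *In an equilibrium play with a well-supplied defender, $D_k=F_k$ for all $k$. Moreover, $\bar F_k$ is an optimal first move for $U_{t_k}(x[k],e_k)$.*

**Proof.** The attacker can avoid normal attacks, and the defender can recover all of them. Hence $V_t=U_t$. For an optimal attack $(\bar F,F)$, every reply has value at least $U_t$. The reply $D=F$ has value at most that of the move $(\bar F,\emptyset)$, which is at most $U_t$. Thus equality holds throughout, and the tie-breaking rule selects $D=F$. $\square$

### 6.1 A Sufficient Horizon

**Theorem 16.** *Suppose that the defender is well supplied and $r\ge\lambda$. There is $C_4$, depending only on the weighted graph, such that no equilibrium play reaches consensus, for any $T\le h$, if*
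$$h\ge C_4(1+\kappa)/\delta,\qquad z(x_0)>0,\qquad a\,z(x_0)\ge C_4\,b .$$

**Proof.** Put $Z=\|x_0\|^2$ and $k_*=\lfloor c_0h/4\rfloor$. For $C_4$ large, $\bar b<\theta c_0Z/4$. The initial value is at least $hc_0Z$ by Lemma 13, and each stage payoff is at most $2Z$. Arguing as in (4), for $k\le k_*$ we obtain
$$h(\|x[k]\|^2+\bar b)\ge V_{t_k}(x[k],e_k,f_k)\ge hc_0Z-2kZ .$$
Hence $\|x[k]\|^2\ge c_0Z/4$ for all $k\le k_*$.

Suppose that the split of $x[k]$, taken with $P=\{\mathcal V\}$, is unaffordable for all $k\le k_*$. Then $r<m$. By Lemma 15, each cheap step activates a boundary edge of the current split. By (2), it multiplies $\|x\|^2$ by at most $1-\theta$. So at most $p_0=\theta^{-1}\ln(4/c_0)$ of the first $k_*$ steps are cheap. The energy constraint gives
$$\delta(k_*-p_0)\le\kappa+mp_0,$$
which is false for $C_4$ large.

Therefore the split $Q$ of some $x[k]$ with $k\le k_*$ is affordable. As long as $\partial Q$ stays inactive, the attacker can secure $\|\Pi_Qx[k]\|^2$ at every remaining step. After an activation, (2) bounds each payoff by
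$$\|\Pi_Qx[k]\|^2-\theta c_0Z/4+\bar b,$$
which is strictly smaller. Hence $\partial Q$ is never active again, and the nonzero vector $\Pi_Qx[k]$ is conserved. $\square$

### 6.2 Example in Which More Energy Harms the Attacker

Consider four agents with edges $12$ and $23$ of weight $1/4$, and edges $24$ and $34$ of weight $\eta$. We call the first two edges *heavy* and the other two *light*. The edge $12$ is a bridge, so $\lambda=1$. Let $x_0=[-1,-1,-1,3]^{\mathrm T}$.

**Proposition 17.** *There is $\eta>0$ with the following property. Suppose that $b=0$, the defender is well supplied, and $r=2-\delta$ with $h\le1/\delta-2$. Then every equilibrium play from $x_0$ reaches consensus, for all $T\le h$ and $\kappa\ge r$.*

**Proof.** By Lemma 15, the inactive edges at each time form an optimal first move of the problem with only strong attacks. Put $g=x_4-(x_1+x_2+x_3)/3$, and let $w$ be the deviation of $(x_1,x_2,x_3)$ from its mean. Call a step a *leak* if a light edge is active.

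Other steps preserve $g$ and do not increase $\|w\|$. If $\|w\|\le g/4$, a leak gives
$$(1-4\eta)g\le g^+\le(1-\eta)g,\qquad\|w^+\|\le\|w\|+2\eta g .$$
If both heavy edges are active, the second bound improves to $\|w^+\|\le\frac34\|w\|+2\eta g$. For $\eta\le1/80$, the cone
$$\mathcal C=\{g>0,\ \|w\|\le10\eta g\}$$
is therefore preserved by every step, except possibly by a leak that removes a heavy edge. We show that such a move is never optimal in $\mathcal C$.

Scale so that $g=1$, and let $t\le h$ steps remain. The attacker minimizes the cost $\sum_{j<t}(t-j)\ell_j$, where $\ell_j$ is the decrease of $\|x\|^2$ at step $j$. When $g=1+O(\eta)$ and $\|w\|=O(\eta)$, a step with $p$ active light edges has
$$\ell_j=2x^{\mathrm T}L_Ax-\|L_Ax\|^2=2p\eta+O(\eta^2).$$
This estimate applies to the first two leaks of any plan. All implied constants here are absolute.

Let $e$ be the available energy, and let $\tau$ be the number of integers $j\ge0$ with $e-j\delta\ge2$. Consider the plan that removes both light edges at every step except step $\tau$, where it removes only one. It is feasible, because the energy after step $\tau$ is at least $2r-1\ge2+h\delta$. Apart from the leak, its steps only reduce $\|w\|^2$, by $O(\eta^2)$ in total. Its cost is at most
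$$2\eta(t-\tau)_++O(\eta^2)t.\tag{11}$$

Now take a plan whose first move is a leak that removes a heavy edge. If both light edges are active in this move, the cost is at least $4\eta t-O(\eta^2)t$. Otherwise, the move removes at least two edges. Then $\tau\ge1$, and the energy constraint forces another leak by step $\tau$ if $\tau<t$. The cost is at least
$$2\eta t+2\eta(t-\tau)_+-O(\eta^2)t .$$
For a small absolute constant $\eta$, both bounds exceed (11).

Since $x_0\in\mathcal C$, the play stays in $\mathcal C$. As $r<2$, it contains infinitely many leaks. Hence $g\to0$ and $w\to0$. $\square$

On this network, take $b=0$, $\kappa=2$, a well-supplied defender, and any $h\ge3C_4$. With $r=1$, Theorem 16 shows that consensus is prevented. With the larger rate $r=2-1/(h+2)$, it is reached. The stronger attacker regards the two-edge cut as almost sustainable, accepts one leak at a time, and never secures the bridge. Thus the factor $1/\delta$ in Theorem 16 cannot be improved, and no single horizon in Theorem 14 works for all $r$.

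## 7 Conclusion

For symmetric weights, state-based utilities and sufficiently long horizons, the edge connectivity is the exact energy threshold of the rolling horizon jamming game. The possible cluster patterns are exactly the affordable partitions, and the final disagreement approaches the infinite-horizon value. The required horizon can diverge as the attacker's normalized recharge rate approaches an integer from below.

Our constants grow at least exponentially with the size of the network, and we do not know whether a horizon polynomial in that size suffices. The network effect is covered only for a well-supplied defender and a small weight $b$. Weaker defenders with $b>0$, as well as the unequal horizons of [10], remain to be studied.

## References

[1] N. E. Barabanov. Lyapunov indicator of discrete inclusions I–III. *Automation and Remote Control*, 49, 1988.

[2] A. Cetinkaya, K. Kikuchi, T. Hayakawa, and H. Ishii. Randomized transmission protocols for protection against jamming attacks in multi-agent consensus. *Automatica*, 117, 2020.

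[3] H. S. Chang and S. I. Marcus. Two-person zero-sum Markov games: Receding horizon approach. *IEEE Transactions on Automatic Control*, 48, 2003.

[4] B. Chazelle. A sharp bound on the $s$-energy and its applications to averaging systems. *IEEE Transactions on Automatic Control*, 64, 2019. Numbering as in arXiv:1802.01207.

[5] S. R. Etesami. Maximizing convergence time in network averaging dynamics subject to edge removal. arXiv:2009.05208, 2020.

[6] L. Grüne. Economic receding horizon control without terminal constraints. *Automatica*, 49, 2013.

[7] A. Khanafer and T. Başar. Robust distributed averaging: When are potential-theoretic strategies optimal? arXiv:1407.6075, 2014.

[8] Y. Nugraha, A. Cetinkaya, T. Hayakawa, H. Ishii, and Q. Zhu. Dynamic resilient network games with applications to multi-agent consensus. arXiv:2003.13554, 2020.

[9] Y. Nugraha, A. Cetinkaya, T. Hayakawa, H. Ishii, and Q. Zhu. A rolling horizon game considering network effect in cluster forming for dynamic resilient multiagent systems. arXiv:2301.03302, 2023.

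[10] Y. Nugraha, A. Cetinkaya, T. Hayakawa, H. Ishii, and Q. Zhu. Cluster forming of multiagent systems in rolling horizon games with non-uniform horizons. arXiv:2301.11152, 2023.

[11] D. Senejohnny, P. Tesi, and C. De Persis. A jamming-resilient algorithm for self-triggered network coordination. *IEEE Transactions on Control of Network Systems*, 5, 2018.
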